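# A Short Proof of Strong Convergence of the Shrinking Projection Method for Generalized Mixed Equilibrium Problems and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Jitpeera and Kumam (2011). Their shrinking projection method in a Hilbert space combines a strict pseudocontraction, two variational inequalities, and two generalized mixed equilibrium problems with inverse-strongly monotone mappings. We treat the five components as instances of one step and average a single inequality for that step. The resulting estimate shows both that no common solution is cut off and that all five residuals vanish. As in the original theorem, a common solution must exist, the bifunctions satisfy monotonicity, convexity and semicontinuity conditions, the weights and step sizes stay away from zero, and each step size is at most twice the corresponding monotonicity constant. The original coercivity assumption and the condition on successive step sizes are not needed. The same proof covers finite convex feasibility problems of this type.

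## 1. Introduction

Throughout, $E$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_E$ is the metric projection onto $E$. A mapping $S:E\to E$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in E. \tag{1.1}$$
We write $\operatorname{Fix}(S)$ for its set of fixed points and put $S_k=kI+(1-k)S$. A mapping $A:E\to H$ is *$\rho$-inverse-strongly monotone*, where $\rho>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|^2,\qquad x,y\in E. \tag{1.2}$$
Such a mapping is $(1/\rho)$-Lipschitz by the Cauchy–Schwarz inequality.

Given also $F:E\times E\to\mathbb R$ and a proper function $\varphi:E\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $p\in E$ with
$$F(p,y)+\varphi(y)+\langle Ap,y-p\rangle\ge\varphi(p),\qquad y\in E. \tag{1.3}$$
Its solutions form the set $\operatorname{GMEP}(F,\varphi,A)$. The case $\varphi=0$, $A=0$ is the equilibrium problem of Blum and Oettli [1], with solution set $\operatorname{EP}(F)$. The case $F=0$, $\varphi=0$ is a variational inequality, with solution set $\operatorname{VI}(E,A)$.

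In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, which projects one initial point onto a decreasing sequence of convex sets. In 2009, Aoyama, Kohsaka and Takahashi [3] and Chancelier [4] gave further convergence theorems for this method applied to sequences of mappings. In the same year, Kimura and Takahashi [5] derived norm convergence of the iterates from Mosco convergence of the sets.

In 2011, Jitpeera and Kumam [6, Theorem 3.1] proved strong convergence of scheme (3.2) below, which averages five steps. Their proof estimates the residuals in two stages. It then uses an auxiliary nonexpansive mapping, a lemma on fixed points of convex combinations, the demiclosedness principle, and the Kadec–Klee property.

In 2026, Uba [7] treated a related scheme in Banach spaces, using the familiar observation that the iterates form a Cauchy sequence. That proof avoids weak cluster points, but it quotes a resolvent lemma for each kind of resolvent and passes to the limit separately for each kind of constraint.

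In this paper, we prove the theorem of [6] from the single estimate (3.4). The convergence argument uses only the projection theorem and inner product calculations. The solvability of the implicit steps is proved separately in Lemma 2.2, from two classical facts. Remark 3.3 compares the proof with the other available routes.

The ingredients have earlier sources. The inverse-strong monotonicity of $I-S$ goes back to Browder and Petryshyn [8], and Takahashi and Toyoda [9] used it to treat a fixed point problem as a variational inequality. Lemma 2.1 is an inner product form of the known quasi-nonexpansiveness of a forward–backward step. Averaging that form is a standard way to find the fixed points of a convex combination [10, Chapter 4]. Step 2 of our proof is the Cauchy argument just mentioned. Our contribution is to combine these ideas so that the other tools become unnecessary.

## 2. Preliminaries

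For a nonempty closed convex set $D\subset H$ and $x\in H$, the projection $q=P_Dx$ is the unique point of $D$ with
$$\langle q-x,w-q\rangle\ge0,\qquad w\in D. \tag{2.1}$$
Expanding $\|(w-q)+(q-x)\|^2$ then gives
$$\|w-q\|^2\le\|w-x\|^2-\|q-x\|^2,\qquad w\in D. \tag{2.2}$$

We use the following conditions on a bifunction $F$. The labels are those of [6], whose condition (A3) is not needed.

- **(A1)** $F(x,x)=0$ for $x\in E$.
- **(A2)** $F(x,y)+F(y,x)\le0$ for $x,y\in E$.
- **(A4)** Each function $F(x,\cdot)$ is convex and lower semicontinuous.
- **(A5)** Each function $F(\cdot,y)$ is weakly upper semicontinuous.

Call a triple $(F,\varphi,A)$ *$\rho$-admissible* if $F$ satisfies these four conditions, $\varphi$ is proper, convex and lower semicontinuous, and $A$ satisfies (1.2). For $x\in E$ and $r>0$, call $u\in E$ an *$r$-step from $x$* for this triple if
$$F(u,y)+\varphi(y)+\Big\langle Ax+\frac{u-x}{r},\,y-u\Big\rangle\ge\varphi(u),\qquad y\in E. \tag{2.3}$$
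Since $\varphi$ is proper, it is finite at every solution of (1.3) or (2.3).

**Lemma 2.1.** *Let $(F,\varphi,A)$ be $\rho$-admissible, let $0<r\le2\rho$, and let $u$ be an $r$-step from $x\in E$. Then*
$$\|x-u\|^2\le2\langle x-u,x-p\rangle,\qquad p\in\operatorname{GMEP}(F,\varphi,A). \tag{2.4}$$

*Proof.* Put $g=x-u$ and $h=r(Ax-Ap)$. Add (2.3) with $y=p$ to (1.3) with $y=u$. By (A2),
$$0\le\langle g-h,u-p\rangle=\langle g-h,x-p\rangle-\langle g-h,g\rangle .$$
By (1.2), $2\langle h,x-p\rangle\ge(2\rho/r)\|h\|^2\ge\|h\|^2$. Hence
$$2\langle g,x-p\rangle\ge\|h\|^2+2\langle g-h,g\rangle=\|g\|^2+\|g-h\|^2\ge\|g\|^2. \qquad\square$$

The next lemma serves only to show that the algorithm can be carried out. Results of this kind are well known [1, 11], and we follow the usual KKM argument. It needs two classical facts.

- Every proper lower semicontinuous convex function on $H$ has a continuous affine minorant [10, Chapter 9].
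- (Fan [12, Lemma 1].) Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $M(y)$, $y\in K$, be closed subsets of that space, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jM(y_j)$ for every finite subset $\{y_1,\dots,y_m\}$ of $K$, then $\bigcap_{y\in K}M(y)\ne\emptyset$.

**Lemma 2.2.** *For a $\rho$-admissible triple, any $x\in E$ and any $r>0$, there is exactly one $r$-step from $x$.*

*Proof.* Let $K=\{y\in E:\varphi(y)<+\infty\}$, a nonempty convex set. For $u\in E$ and $y\in K$, let $G(u,y)$ be the left side of (2.3) minus $\varphi(u)$, and put
$$M(y)=\{u\in E:G(u,y)\ge0\}.$$

The inner product in (2.3) is continuous and concave in $u$, and $\varphi$ is weakly lower semicontinuous. With (A5), this makes $G(\cdot,y)$ weakly upper semicontinuous, so $M(y)$ is weakly closed. By (A2), $F(u,y)-\varphi(u)\le-(F(y,u)+\varphi(u))$. An affine minorant of $F(y,\cdot)+\varphi$, extended by $+\infty$ outside $E$, therefore gives
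$$G(u,y)\le\gamma(1+\|u\|)-\|u\|^2/r$$
with $\gamma$ independent of $u$. Thus $M(y)$ is bounded, and hence weakly compact.

If $u=\sum_j\theta_jy_j$ is a convex combination of points of $K$, then $0=G(u,u)\le\sum_j\theta_jG(u,y_j)$, so $u$ lies in some $M(y_j)$. Fan's lemma, in the weak topology, gives a point common to all the sets $M(y)$. This point satisfies (2.3), which is trivial for $y\notin K$.

If $u$ and $u'$ are two $r$-steps from $x$, test each inequality at the other point and add. By (A2), $-\|u-u'\|^2/r\ge0$, so $u=u'$. $\square$

## 3. Main Results

The following theorem contains [6, Theorem 3.1].

**Theorem 3.1.** *Suppose that $F_1,F_2:E\times E\to\mathbb R$ satisfy (A1), (A2), (A4) and (A5), and that $\varphi:E\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Suppose that $A_1,A_2,B,C:E\to H$ are inverse-strongly monotone with respective constants $\rho,\omega,\beta,\xi$, that $S:E\to E$ is $k$-strictly pseudocontractive, and that*
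$$\Theta=\operatorname{Fix}(S)\cap\operatorname{VI}(E,B)\cap\operatorname{VI}(E,C)\cap\operatorname{GMEP}(F_1,\varphi,A_1)\cap\operatorname{GMEP}(F_2,\varphi,A_2)\ne\emptyset. \tag{3.1}$$
*Take $x_0\in H$, $E_1=E$ and $x_1=P_Ex_0$. For $n\ge1$, define $u_n,v_n\in E$ and the remaining iterates by*
$$\begin{aligned}
&F_1(u_n,y)+\varphi(y)+\Big\langle A_1x_n+\frac{u_n-x_n}{r_n},\,y-u_n\Big\rangle\ge\varphi(u_n),\qquad y\in E,\\
&F_2(v_n,y)+\varphi(y)+\Big\langle A_2x_n+\frac{v_n-x_n}{s_n},\,y-v_n\Big\rangle\ge\varphi(v_n),\qquad y\in E,\\
&y_n=P_E(x_n-\lambda_nBx_n),\qquad z_n=P_E(x_n-\mu_nCx_n),\\
&t_n=\alpha_n^{(1)}S_kx_n+\alpha_n^{(2)}y_n+\alpha_n^{(3)}z_n+\alpha_n^{(4)}u_n+\alpha_n^{(5)}v_n,\\
&E_{n+1}=\{w\in E_n:\|t_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{E_{n+1}}x_0.
\end{aligned}\tag{3.2}$$
*Here the parameters are required to satisfy, for some constants $a,b,c,d>0$,*

- **(C1)** $\alpha_n^{(i)}\ge0$ *and* $\sum_{i=1}^5\alpha_n^{(i)}=1$;
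- **(C2)** $\liminf_{n}\alpha_n^{(i)}>0$ *for* $i=1,\dots,5$;
- **(C3)** $a\le r_n\le2\rho$ *and* $b\le s_n\le2\omega$;
- **(C4)** $c\le\lambda_n\le2\beta$ *and* $d\le\mu_n\le2\xi$.

*Then the iteration is well defined, and $\{x_n\}$ converges in norm to $P_\Theta x_0$, the unique point of $\Theta$ nearest to $x_0$.*

*Proof.* Write $t_n=\sum_i\alpha_n^{(i)}w_n^{(i)}$. Each $w_n^{(i)}$ is a step from $x_n$ for an admissible triple:

| $i$ | $w_n^{(i)}$ | triple | constant in (1.2) | step size | solutions of (1.3) |
|---|---|---|---|---|---|
| 1 | $S_kx_n$ | $(0,0,I-S)$ | $(1-k)/2$ | $1-k$ | $\operatorname{Fix}(S)$ |
| 2 | $y_n$ | $(0,0,B)$ | $\beta$ | $\lambda_n$ | $\operatorname{VI}(E,B)$ |
| 3 | $z_n$ | $(0,0,C)$ | $\xi$ | $\mu_n$ | $\operatorname{VI}(E,C)$ |
| 4 | $u_n$ | $(F_1,\varphi,A_1)$ | $\rho$ | $r_n$ | $\operatorname{GMEP}(F_1,\varphi,A_1)$ |
| 5 | $v_n$ | $(F_2,\varphi,A_2)$ | $\omega$ | $s_n$ | $\operatorname{GMEP}(F_2,\varphi,A_2)$ |

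Rows 4 and 5 hold by definition, and rows 2 and 3 follow from (2.1). For row 1, put $A=I-S$. Substituting $S=I-A$ in (1.1) and expanding gives (1.2) with constant $(1-k)/2$. The point $u=S_kx=x-(1-k)Ax$ lies in $E$ and makes the inner product in (2.3) vanish. Fixed points of $S$ clearly solve (1.3), and conversely the choice $y=Sp$ in (1.3) gives $p=Sp$.

In every row the step sizes are bounded away from zero and are at most twice the constant. The rest of the proof has three steps.

**Step 1.** *The iteration is well defined, and $\Theta\subset E_n$ for all $n$.*

Suppose that $E_n$ is closed and convex and contains $\Theta$, as is true for $n=1$. Then $x_n$ exists, and so does $t_n$ by Lemma 2.2. Expanding the square shows that
$$E_{n+1}=\{w\in E_n:\|x_n-t_n\|^2\le2\langle x_n-t_n,x_n-w\rangle\}, \tag{3.3}$$
which is closed and convex. For $p\in\Theta$, convexity of $\|\cdot\|^2$ and the weighted average of the five inequalities (2.4) give
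$$\boxed{\;\|x_n-t_n\|^2\le\sum_i\alpha_n^{(i)}\|x_n-w_n^{(i)}\|^2\le2\langle x_n-t_n,x_n-p\rangle.\;} \tag{3.4}$$
So $p\in E_{n+1}$, and the induction continues.

**Step 2.** *The sequences $\{x_n\}$ and $\{t_n\}$ converge in norm to the same point $z\in E$.*

By (2.2),
$$\|w-x_n\|^2\le\|w-x_0\|^2-\|x_n-x_0\|^2,\qquad w\in E_n. \tag{3.5}$$
Taking $w\in\Theta$ shows that $\|x_n-x_0\|^2$ is bounded. Taking $w=x_m$ with $m\ge n$ shows first that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $z\in E$ be the limit. Since $x_{n+1}\in E_{n+1}$, we have $\|t_n-x_{n+1}\|\le\|x_n-x_{n+1}\|\to0$, so $t_n\to z$.

**Step 3.** *The limit $z$ is $P_\Theta x_0$.*

Fix a row $i$ of the table. Denote its triple by $(F,\psi,A)$, its points by $w_n$, and its step sizes by $\tau_n$. By Step 2, the right side of (3.4) tends to zero, so $w_n-x_n\to0$ by (C2). Since $A$ is continuous and $\inf_n\tau_n>0$,
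$$w_n\to z,\qquad Ax_n+\frac{w_n-x_n}{\tau_n}\to Az .$$
Passing to the limit in (2.3), using (A5) and the lower semicontinuity of $\psi$, we get
$$\psi(z)\le\liminf_n\psi(w_n)\le F(z,y)+\psi(y)+\langle Az,y-z\rangle,\qquad y\in E.$$
This holds for every row, so $z\in\Theta$. Finally, letting $n\to\infty$ in (3.5) gives
$$\|z-x_0\|^2+\|p-z\|^2\le\|p-x_0\|^2,\qquad p\in\Theta.$$
Thus $z$ is the unique point of $\Theta$ nearest to $x_0$. $\square$

For ordinary equilibrium problems, the upper bounds in (C3) can be dropped.

**Corollary 3.2.** *In Theorem 3.1, take $\varphi=0$ and $A_1=A_2=0$, replace (C3) by $r_n\ge a$ and $s_n\ge b$, and keep the other assumptions. Then $\{x_n\}$ converges in norm to the point of*
$$\operatorname{Fix}(S)\cap\operatorname{VI}(E,B)\cap\operatorname{VI}(E,C)\cap\operatorname{EP}(F_1)\cap\operatorname{EP}(F_2)$$
*nearest to $x_0$.*

*Proof.* The upper bounds were used only to apply Lemma 2.1. The zero mapping satisfies (1.2) with every positive constant, so for rows 4 and 5 that lemma now applies to every step size. $\square$

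**Remark 3.3.** The shortest alternative proof that we can assemble from the literature applies a general theorem such as [4, Theorem 6] to the mappings $x_n\mapsto t_n$. Besides the proof of that theorem and the existence of the steps, it requires:

1. firm nonexpansiveness of the resolvents and the identification of their fixed points;
2. nonexpansiveness of $S_k$ and of the mappings $I-rA$;
3. the description of the fixed points of a convex combination;
4. a condition on weak cluster points, verified while the weights and step sizes vary.

Above, the table and Lemma 2.1 replace the first two items. The last two are replaced by a second reading of (3.4), which was already needed in Step 1, and one limit in norm.

**Remark 3.4.** In [6], the weights are assumed to converge to limits in $(0,1)$, which implies our (C2). That paper also assumes that $\lambda_{n+1}-\lambda_n\to0$ and $\mu_{n+1}-\mu_n\to0$, and that either $E$ is bounded or a coercivity condition holds. We have not used these further assumptions.

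The endpoint values in (C4) also need no special treatment here. By contrast, the estimate [6, (3.27)] carries the factor $\mu_n(2\xi-\mu_n)$, which (C4) allows to vanish. Finally, the recursion in [6, (3.2)] is printed for $n\ge0$. We read this as $n\ge1$, since its initial data are $E_1$ and $x_1$.

## 4. Convex Feasibility Problem

We now seek a common solution of any finite number of problems (1.3). The number five played no role above. In addition, each problem needs a substantial weight and step size only along a subsequence, a familiar device that is also used in [7].

**Theorem 4.1.** *For $i=1,\dots,N$, let $(F_i,\varphi_i,A_i)$ be $\rho_i$-admissible, and suppose that $\Theta=\bigcap_{i=1}^N\operatorname{GMEP}(F_i,\varphi_i,A_i)\ne\emptyset$. Choose parameters such that, for all $i$ and $n$,*
$$\alpha_n^{(i)}\ge0,\qquad\sum_{j=1}^N\alpha_n^{(j)}=1,\qquad0<r_n^{(i)}\le2\rho_i,\qquad\limsup_{m\to\infty}\alpha_m^{(i)}r_m^{(i)}>0. \tag{4.1}$$
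*Take $x_0\in H$, $E_1=E$ and $x_1=P_Ex_0$. For $n\ge1$, let $w_n^{(i)}$ be the $r_n^{(i)}$-step from $x_n$ for the $i$th triple, and put*
$$t_n=\sum_{i=1}^N\alpha_n^{(i)}w_n^{(i)},\qquad E_{n+1}=\{w\in E_n:\|t_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{E_{n+1}}x_0. \tag{4.2}$$
*Then the iteration is well defined, and $x_n\to P_\Theta x_0$ in norm.*

*Proof.* Steps 1 and 2 are unchanged. For fixed $i$, choose $\varepsilon>0$ and a subsequence on which $\alpha_n^{(i)}r_n^{(i)}\ge\varepsilon$. Along it, $r_n^{(i)}\ge\varepsilon$ and $\alpha_n^{(i)}\ge\varepsilon/(2\rho_i)$. Step 3, applied along this subsequence, shows that $z=\lim_nx_n$ solves the $i$th problem. Hence $z\in\Theta$, and (3.5) gives $z=P_\Theta x_0$ as before. $\square$

Taking the triples $(0,0,I-S)$, $(0,0,B_i)$ and $(F_j,\varphi,A_j)$, with step size $1-k$ for the first, gives [6, Theorem 4.1]. Omitting the third or the second family gives [6, Theorems 4.2 and 4.3], respectively.

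## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[3] K. Aoyama, F. Kohsaka, and W. Takahashi, "Shrinking projection methods for firmly nonexpansive mappings," *Nonlinear Analysis*, vol. 71, pp. e1626–e1632, 2009.

[4] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[5] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

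[6] T. Jitpeera and P. Kumam, "The shrinking projection method for common solutions of generalized mixed equilibrium problems and fixed point problems for strictly pseudocontractive mappings," *Journal of Inequalities and Applications*, vol. 2011, Article ID 840319, 25 pages, 2011.

[7] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[8] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

[9] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *Journal of Optimization Theory and Applications*, vol. 118, pp. 417–428, 2003.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

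[11] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[12] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.
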